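# Policy Sampling is Minimax Optimal in General Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an agent can learn from a single run in a large class of arbitrary history-based environments. Fix $A$ actions and a discount factor $\gamma$. With $N$ candidate environments and $m$ time steps, where $m^2\le N\le e^m$, the minimax average distance from the optimal value has order $((\ln N)/m)^\alpha$, where
$$\alpha=\min\Big\{\frac12,\ \frac{\ln(1/\gamma)}{\ln(A/\gamma)}\Big\}.$$
At the transition $\gamma A=1$ there is an additional factor $\sqrt{\ln(em/\ln N)}$, which is also tight. A variant of Thompson sampling attains this rate, and keeps it against any $N$ policies when the environment is completely unrestricted. We also characterize the discount functions under which an agent can almost surely match a countable policy class in average value in every environment. The threshold is an effective horizon of order $t/\ln\ln t$.

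## 1 Introduction

General reinforcement learning studies agents whose percepts may depend on the entire past. The environment cannot be reset and no situation need occur twice. The standard hypothesis is *realizability*: the true environment $\mu$ lies in a known countable class and has positive prior weight $w(\mu)$.

Realizability suffices for learning in the limit. Leike, Lattimore, Orseau and Hutter proved that the value of Thompson sampling converges in mean to the optimal value [LLOH16]. Under conditions on the horizon, other agents converge almost surely in Cesàro average [LH11, Lat13] or almost surely [CCH19]. Leike et al. asked for concrete rates and for results on uncountable classes.

Sequence prediction suggests what a rate should look like. Solomonoff's error bound is linear in the description length $\ln(1/w(\mu))$ [Sol78]. The sample-complexity bound of [LHS13] for general reinforcement learning is instead nearly linear in the number $N$ of candidates, and hence exponential in description length. We ask what can be learned when the agent has far fewer time steps than candidates, and how much of it depends on realizability.

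We prove three results.

1. **The minimax rate** (Theorem 3). For geometric discounting and $m^2\le N\le e^m$, we determine the minimax sum of the value gaps $V^*_\mu-V^\pi_\mu$ up to constants. It is polynomial in $\ln N$ and changes form at $\gamma A=1$. The upper bound holds without realizability and the lower bound holds with it.
2. **A description-length bound** (Corollary 6). For any countable class, one agent has regret $\tilde O\big((1+\ln(1/w(\mu)))\,m^{1-\alpha}\big)$ for all $\mu$ and $m$. The exponent of $m$ cannot be improved.
3. **A classification of discount functions** (Theorem 8). Suppose that only an optimal policy is known to lie in a countable class. We give a necessary and sufficient condition on the discount function for weak asymptotic optimality to be attainable. Here, too, dropping the assumption costs nothing.

Our agent samples a policy, follows it for a random time, and samples again. It replaces the posterior of Thompson sampling by exponential weights [ACFS02] with implicit exploration [KNVM14, Neu15]. Resampling at geometric times is taken from work on posterior sampling in Markov decision processes [XDV24]. For other discount functions we use a rate determined by a *backward* horizon.

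The sum of discounted value gaps has been studied for finite Markov decision processes [LS20, HZG21]. Its version with a comparison policy is a form of the deviation regret of [ESWB25], who show how to estimate it. Other approaches to unrestricted environments use weaker benchmarks, or control the environment's memory, recovery or state distortion [PH05, dFM06, ADT12, DVZ22]. The model-free agent of [KL26] retains a realizability assumption.

With a simulator, the cost of policy search is known to be logarithmic in the number of policies and exponential in the horizon [KMN99]. Open-loop planning has a transition at $\gamma^2A=1$, with exponent $\ln(1/\gamma)/\ln A$ [BM10]. Both quantities change when the agent must pay for its own exploration. Our lower bound uses the soft covering idea from information theory [Wyn75, Cuf16]. Related mixture arguments give tight bounds for bandits with expert advice [CIM25].

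Notation is collected in Appendix A. Two auxiliary lemmas are proved in Appendix B.

## 2 Preliminaries

At time $t=1,2,\ldots$ the agent takes an action $a_t\in\mathcal A=\{0,\ldots,A-1\}$, where $A\ge2$. It receives a percept $e_t$ from a countable set, which determines a reward $r_t\in[0,1]$. Our lower bounds use only two percepts, with rewards $0$ and $1$.

The history is $h_{<t}=a_1e_1\ldots a_{t-1}e_{t-1}$. A *policy* maps histories to distributions over actions. An *environment* maps a history and an action to a distribution over percepts. We identify an agent that uses private randomness with the policy giving the conditional law of its next action. This law does not depend on the environment.

A *discount function* is a sequence $\gamma_t\ge0$ such that $\Gamma_t:=\sum_{k\ge t}\gamma_k$ is positive and finite for all $t$. It is *geometric* if $\gamma_t=\gamma^t$ with $0<\gamma<1$. The effective horizon and the value are
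$$H_t(\varepsilon):=\min\{k:\Gamma_{t+k}\le\varepsilon\Gamma_t\},\qquad V^\pi_\mu(h_{<t}):=\frac1{\Gamma_t}\mathbb E^\pi_\mu\Big[\sum_{k\ge t}\gamma_kr_k\,\Big|\,h_{<t}\Big].$$
An optimal policy $\pi^*_\mu$ attains $V^*_\mu:=\sup_\pi V^\pi_\mu$ at every history.

**Definition 1 (Value Regret).** On histories generated by $\pi$ and $\mu$, the regret against a policy $\rho$ is
$$R_m(\rho):=\sum_{t=1}^m\big(V^\rho_\mu(h_{<t})-V^\pi_\mu(h_{<t})\big).$$
We write $R_m^*:=R_m(\pi^*_\mu)$. The policy $\pi$ is *weakly asymptotically optimal* in a class of environments if $R^*_m/m\to0$ almost surely in each of them.

We need concentration bounds for sums that are balanced up to a potential $\Phi_t$.

**Lemma 2 (Concentration with a Potential).** For $t\ge t_0$ let $X_t,\Phi_t\ge0$ be $\mathcal F_t$-measurable and let $Y_t\ge0$ be $\mathcal F_{t+1}$-measurable. Suppose that $\Phi_{t_0}=0$ and
$$\mathbb E[Y_t+\Phi_{t+1}\mid\mathcal F_t]\le X_t+\Phi_t.\tag{1}$$
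Let $\zeta>0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $m$, with sums over $t_0\le t\le m$.

(i) $\displaystyle\sum\frac{Y_t}{1+\zeta(Y_t+\Phi_{t+1})}\le\sum X_t+\frac{\ln(1/\delta)}\zeta$.

(ii) If (1) is an equality and $Y_t+\Phi_{t+1}\le B<1/\zeta$, then $\displaystyle(1-\zeta B)\sum X_t\le\sum Y_t+B+\frac{\ln(1/\delta)}\zeta$.

*Proof.* See Appendix B. ∎

## 3 Policy Sampling is Minimax Optimal

Define the minimax regret with and without realizability by
$$\mathcal R^{\rm real}(m,N):=\sup_{|\mathcal M|\le N}\ \inf_\pi\ \max_{\mu\in\mathcal M}\ \mathbb E^\pi_\mu R^*_m,$$
$$\mathcal R^{\rm agn}(m,N):=\sup_{|\Pi|\le N}\ \inf_\pi\ \sup_\mu\ \max_{\rho\in\Pi}\ \mathbb E^\pi_\mu R_m(\rho).$$
In the second definition, $\Pi$ is a class of policies and $\mu$ ranges over all environments. Taking $\Pi=\{\pi^*_\nu:\nu\in\mathcal M\}$ shows that $\mathcal R^{\rm real}\le\mathcal R^{\rm agn}$. For $n\ge1$ let
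$$f(n):=\begin{cases}n^{-1/2}&\text{if }\gamma A<1,\\ \sqrt{\ln(en)/n}&\text{if }\gamma A=1,\\ n^{-\ln(1/\gamma)/\ln(A/\gamma)}&\text{if }\gamma A>1.\end{cases}$$

**Theorem 3 (Minimax Regret).** For geometric discounting there are $c,C,m_0>0$, depending only on $\gamma$ and $A$, such that for $m\ge m_0$ and $m^2\le N\le e^m$,
$$c\,m\,f\Big(\frac m{\ln N}\Big)\le\mathcal R^{\rm real}(m,N)\le\mathcal R^{\rm agn}(m,N)\le C\,m\,f\Big(\frac m{\ln N}\Big).$$
The upper bound holds whenever $2\le N\le e^m$.

Implied constants in this section depend only on $\gamma$ and $A$.

### 3.1 The Agent

We define the agent for an arbitrary discount function. Let $\Pi$ be a countable list of policies, possibly stochastic, with a positive prior $w$. Put $K(\rho):=\ln(1/w(\rho))$.

Fix a nonempty finite set $S$ of time steps at which regret is counted. Let $t_0:=\min S$, $t_1:=\max S$ and $u_t:=\mathbf 1\{t\in S\}$. For $t\ge t_0$ define the *backward horizon*, the resampling probability and the loss weight by
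$$B_t:=\sum_{s\in S,\ s\le t}\frac{\Gamma_t}{\Gamma_s},\qquad p_t:=\frac{u_t}{B_t},\qquad c_t:=\frac{\gamma_tB_t}{\Gamma_t}.$$
Then $p_t\le1$, $p_{t_0}=1$, and
$$(1-p_{t+1})B_{t+1}=B_{t+1}-u_{t+1}=B_t\Gamma_{t+1}/\Gamma_t=B_t-c_t.\tag{2}$$
Multiplying these identities gives, for $k\ge t$,
$$c_k\prod_{j=t+1}^k(1-p_j)=B_t\frac{\gamma_k}{\Gamma_t}.\tag{3}$$
So a policy that is running at time $t$ is charged for step $k$ with expected weight proportional to $\gamma_k$. Fix $B\ge\max_tB_t$ and a learning rate $0<\eta\le1/(2B)$.

**Algorithm 1 (Policy sampling).** Set $w_{t_0}:=w$. For $t=t_0,\ldots,t_1$:

1. Toss an independent coin. With probability $p_t$, set $s:=t$ and sample a new policy from $w_t$.
2. Act according to the most recently sampled policy, and set $y_t:=c_t(1-r_t)$.
3. For each $\rho\in\Pi$ compute
$$z_t(\rho):=\frac{\prod_{j=s}^t\rho(a_j\mid h_{<j})}{\sum_{\rho'}w_s(\rho')\prod_{j=s}^t\rho'(a_j\mid h_{<j})},\qquad\hat y_t(\rho):=\frac{y_tz_t(\rho)}{1+\eta Bz_t(\rho)}.$$
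4. Set $w_{t+1}(\rho)\propto w_t(\rho)e^{-\eta\hat y_t(\rho)}$.

### 3.2 Upper Bound

**Theorem 4 (Regret of Policy Sampling).** Let $N:=|\Pi|\le\infty$ and
$$\psi_t:=\min\Big\{2\eta BN,\ \sum_{k\ge t}\frac{\gamma_k}{\Gamma_t}\min\{1,\,3\eta BA^{k-t+1}\}\Big\}.$$
Let $\pi$ run Algorithm 1 from $t_0$ to $t_1$ and act arbitrarily at other times. For every environment $\mu$, every $\rho\in\Pi$ and every $\delta\in(0,1)$, with probability at least $1-3\delta$,
$$\max_m\sum_{t\in S,\ t\le m}\big(V^\rho_\mu(h_{<t})-V^\pi_\mu(h_{<t})\big)\le\frac{K(\rho)+1+3\ln(1/\delta)}\eta+3\sum_{t\in S}\psi_t.$$
The expectation of the left side is at most $(K(\rho)+8)/\eta+3\sum_{t\in S}\psi_t$.

*Proof.* Write $\ell:=\ln(1/\delta)$ and $U^\rho_t:=1-V^\rho_\mu(h_{<t})$. Unmarked sums run over $t_0\le t\le m$, where $m\le t_1$. By (2), the Bellman equation of any policy $\rho$ reads
$$B_tU^\rho_t=\mathbb E^\rho_\mu\big[y_t+(B_{t+1}-u_{t+1})U^\rho_{t+1}\mid h_{<t}\big],\tag{4}$$
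and the quantity inside the expectation lies in $[0,B]$.

*Step 1: the agent's value.* Use the filtration generated by the history. By (4), Lemma 2(ii) applies with $X_t=u_tU^\pi_t$, $Y_t=y_t$, $\Phi_t=(B_t-u_t)U^\pi_t$ and $\zeta=\eta$. With probability at least $1-\delta$,
$$\sum u_tU^\pi_t\le\sum y_t+\eta B|S|+B+\ell/\eta.\tag{5}$$

*Step 2: the comparison policy.* From now on, $\mathcal F_t$ is generated by $h_{<t}$ and the coins before time $t$. Let $\mathcal G_t$ also include the coin at time $t$. Neither includes the sampled policies. Put $z^-_t:=1$ if the agent resamples at $t$, and $z_t^-:=z_{t-1}$ otherwise.

By Bayes' rule, the current sample has law $w_s(\rho)z^-_t(\rho)$ given $\mathcal G_t$. If $q_t$ is the law of $a_t$ given $\mathcal G_t$, it follows that
$$z_t(\rho)=z^-_t(\rho)\,\rho(a_t\mid h_{<t})/q_t(a_t).\tag{6}$$
Hence every nonnegative function $g$ of $h_{<t+1}$ satisfies
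$$\mathbb E[z_t(\rho)g\mid\mathcal G_t]\le z^-_t(\rho)\,\mathbb E^\rho_\mu[g\mid h_{<t}].\tag{7}$$

Take $X_t=u_tU^\rho_t$, $Y_t=z_t(\rho)y_t$ and $\Phi_t=z_{t-1}(\rho)(B_t-u_t)U^\rho_t$, with $\Phi_{t_0}=0$. Combining (4) and (7) and averaging over the coin gives
$$\mathbb E[Y_t+\Phi_{t+1}\mid\mathcal F_t]\le\big(p_t+(1-p_t)z_{t-1}(\rho)\big)B_tU^\rho_t=X_t+\Phi_t.$$
Also $Y_t+\Phi_{t+1}\le Bz_t(\rho)$. By Lemma 2(i) with $\zeta=\eta$, with probability at least $1-\delta$,
$$\sum\hat y_t(\rho)\le\sum u_tU^\rho_t+\ell/\eta.\tag{8}$$

*Step 3: the weights.* Let $s=s(t)$ be the last resampling time up to and including $t$. Define
$$Z_t:=\sup_{\rho'}z_t(\rho'),\qquad\xi_t:=\eta BZ_t+\eta\sum_{j=s}^tc_jZ_j,\qquad d_t:=c_t\min\{1,\xi_t\}.$$
The normalizer $W_t:=\sum_{\rho'}w(\rho')\exp(-\eta\sum_{j=t_0}^{t-1}\hat y_j(\rho'))$ is nonincreasing. Thus $w_t(\rho')\ge w_s(\rho')\exp(-\eta\sum_{j=s}^{t-1}\hat y_j(\rho'))$. Using $\ln x\le x-1$ and $1-e^{-x}\ge xe^{-x}$, we get
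$$\ln\frac{W_{t+1}}{W_t}\le-\eta\sum_{\rho'}w_s(\rho')\,\hat y_t(\rho')\exp\Big(-\eta\sum_{j=s}^t\hat y_j(\rho')\Big).$$
We have $\hat y_j\le c_jZ_j$, $\hat y_t\ge y_tz_te^{-\eta BZ_t}$ and $\sum_{\rho'}w_s(\rho')z_t(\rho')=1$. The right side is therefore at most $-\eta y_te^{-\xi_t}\le-\eta(y_t-d_t)$. Since $W_{t_0}=1$ and $\ln W_{m+1}\ge-K(\rho)-\eta\sum\hat y_t(\rho)$,
$$\sum y_t\le\sum\hat y_t(\rho)+K(\rho)/\eta+\sum d_t.\tag{9}$$

*Step 4: the error terms.* Take $Y_t=d_t$ and
$$X_t=\mathbb E\Big[\sum_{k=t}^{t_1}d_k\mathbf 1\{s(k)=t\}\,\Big|\,\mathcal F_t\Big],\qquad\Phi_t=\mathbb E\Big[\sum_{k=t}^{t_1}d_k\mathbf 1\{s(k)<t\}\,\Big|\,\mathcal F_t\Big].$$
Then (1) holds. From $d_k\le c_k$ and (3) we obtain $Y_t+\Phi_{t+1}\le B$. For $t\notin S$ we have $X_t=0$. For $t\in S$, (3) gives
$$X_t=\sum_{k=t}^{t_1}\frac{\gamma_k}{\Gamma_t}\,\mathbb E\big[\min\{1,\xi_k\}\mid\mathcal F_t,\ s(k)=t\big].$$

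Condition on $\mathcal F_t$ and $s(k)=t$, an event that concerns only the coins, and let $t\le j\le k$. By (6) and $\mathbb E[1/q_i(a_i)\mid\mathcal G_i]\le A$, the mean of $Z_j$ is at most $A^{j-t+1}$. As $c_j\le B$ and $A\ge2$, the mean of $\xi_k$ is at most $3\eta BA^{k-t+1}$.

By (7), each $z_j(\rho')$ has mean at most one, so the mean of $Z_j$ is also at most $N$. This gives $X_t\le2\eta BN$, because
$$\sum_{k\ge t}\frac{\gamma_k}{\Gamma_t}\sum_{j=t}^kc_j=\sum_{j\ge t}\frac{\gamma_jB_j}{\Gamma_t}\le B.$$
Thus $X_t\le u_t\psi_t$. By Lemma 2(i) with $\zeta=1/B$, with probability at least $1-\delta$,
$$\sum d_t\le2\sum_{t\in S}\psi_t+2B\ell.\tag{10}$$

Add (5), (8), (9) and (10), and use $\eta B\le\psi_t$ and $2B\le1/\eta$. This proves the first claim. Integrating the tail proves the second, since $1+3(1+\ln3)<8$. ∎

*Proof of the upper bound in Theorem 3.* For geometric discounting we can take $B=1/(1-\gamma)$ for every $S$. Let $k_0:=\lceil\log_A(1/\eta)\rceil$ and $\beta:=\ln(1/\gamma)/\ln A$. Splitting the sum in $\psi_t$ at $k_0$ gives
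$$\psi_t=O\Big(\eta\sum_{k=0}^{k_0-1}(\gamma A)^k+\gamma^{k_0}\Big)=\begin{cases}O(\eta)&\text{if }\gamma A<1,\\O(\eta\ln(1/\eta))&\text{if }\gamma A=1,\\O(\eta^\beta)&\text{if }\gamma A>1.\end{cases}$$
In the last case $f(n)=n^{-\beta/(1+\beta)}$. So in all three cases, for $n\ge1$,
$$\eta=\frac{1-\gamma}{2nf(n)}\quad\text{gives}\quad\eta B\le\frac12\ \text{ and }\ \psi_t=O(f(n)).\tag{11}$$
Apply Theorem 4 with the uniform prior, $S=\{1,\ldots,m\}$ and $n=m/\ln N$. ∎

### 3.3 Lower Bound

The exponent comes from the following balance. A prize hidden $k$ steps deep is worth $\gamma^k$ at each of $m$ time steps. Ruling it out takes about $A^k\ln N$ attempts, and each can be made to cost constant regret. The construction must also stop the agent from passing its time cheaply in places where no prize is within reach.

Fix $k\ge6$. Let $\mathcal D\subseteq\mathcal A^k$ consist of the words whose last letter is nonzero and in which every prefix has at least one quarter nonzero letters. Then
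$$|\mathcal D|\ge A^k/6.\tag{12}$$
To see this, draw letters uniformly and let a walk $X$ start at $0$ and move by $+3$ on a nonzero letter and by $-1$ on a zero. The process $(2/3)^X$ is a supermartingale, so the walk stays nonnegative with probability at least $1/3$. Apply this to the first $k-1$ letters. The last letter is nonzero with probability at least $1/2$.

**Lemma 5 (Hidden Words).** Let $x_1,\ldots,x_k\ge0$ satisfy $x_j=0$ for $j<6$, $x_k>0$ and $\sum_jx_j\le1/32$. Put
$$\kappa:=\frac{1-\gamma}2\min_{v\in\mathcal D}\sum_{j:\,v_j\ne0}\gamma^{j-1}x_j,\qquad\lambda:=\max_jx_jA^{-j},\qquad\Lambda:=\min\Big\{\frac{\kappa m}{10},\ \frac{\ln N}{1280\lambda}\Big\}.$$
There is an $m_0$ depending only on $A$ such that $\mathcal R^{\rm real}(m,N)\ge(1-\gamma)\Lambda/8$ whenever $m\ge m_0$ and $N\ge m^2$.

*Proof.* *The environments.* For a sequence $\theta=(\theta^1,\theta^2,\ldots)$ of words in $\mathcal D$, define $\nu_\theta$ as follows. The environment stores a string $v$, initially empty. Each action is appended to $v$. After the reward is paid, $v$ is erased unless it is a proper prefix of a word in $\mathcal D$.

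Playing $0$ while $v$ is empty is an *idle step* and leaves $v$ empty. Any other action there starts an *excursion*, which lasts until the next erasure. An excursion with $i\ge1$ nonzero actions so far has lasted at most $4i+1\le5i$ steps.

Rewards are Bernoulli. Action $0$ has mean $1/2$. A nonzero action that produces a string $v$ of length $j$ in the $i$th excursion has mean
$$\tfrac12-(\kappa+x_j)+2x_jI,\qquad I:=\mathbf 1\{v=\theta^i_{1:j}\}.$$
We call $\kappa+x_j$ the *toll* of this action, and let $T_t$ be the total toll up to time $t$. All means lie in $[1/4,3/4]$.

When $v$ is empty, spelling the current hidden word and then playing $0$ forever has value at least $1/2+2\kappa-\kappa$. An idle step does not change the future dynamics. It therefore loses at least $(1-\gamma)(V^*-1/2)\ge(1-\gamma)\kappa$ in value, so
$$\mathbb E^\pi_{\nu_\theta}R^*_m\ge(1-\gamma)\kappa\ \mathbb E^\pi_{\nu_\theta}[\text{number of idle steps up to }m].\tag{13}$$

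*The mixture.* Draw the words $\theta^i$ independently and uniformly from $\mathcal D$, and let $\nu_0$ be the resulting Bayesian mixture environment. For a history $h$, let $L_\theta(h)$ be the likelihood ratio of $\nu_\theta$ to $\nu_0$, and let $Q(h):=\mathbb E_\theta L_\theta(h)^2$. Neither depends on the policy, and $\mathbb E_\theta L_\theta(h)=1$.

The likelihood factorizes over excursions. Within one excursion, changing the hidden word changes the likelihood by a factor of at most $\exp(8\sum_jx_j)\le e^{1/4}$. Now reweight the law of $\theta$ in proportion to either $L_\theta(h)$ or $L_\theta(h)^2$. In both cases the current word has density at most $e^{1/2}<2$ relative to the uniform law. By (12), the next action then has
$$\Pr(I=1)\le12A^{-j},\tag{14}$$
where $j$ is the length of the string it produces. This is at most $1/4$ whenever $x_j>0$.

Reweighting by $L_\theta$ gives the posterior. So in $\nu_0$, a nonzero action has mean at most $1/2$ minus half its toll. Hence $V^*_{\nu_0}=1/2$ everywhere, and
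$$\mathbb E^\pi_{\nu_0}R^*_m\ge\tfrac{1-\gamma}2\,\mathbb E^\pi_{\nu_0}T_m.\tag{15}$$

*Information is bounded by tolls.* Action $0$ leaves $Q$ unchanged. For a nonzero action let $\bar I$ be the posterior mean of $I$. The $\chi^2$-divergence of the next reward under $\nu_\theta$ from that under $\nu_0$ is at most $\frac{64}3x_j^2(I-\bar I)^2$. If $x_j>0$, then (14) bounds the mean of $(I-\bar I)^2$ under the $L_\theta^2$-weighted law by $12A^{-j}+\bar I^2\le15A^{-j}$. In conditional $\nu_0$-expectation, $Q$ therefore grows by a factor of at most
$$1+320x_j^2A^{-j}\le\exp\big(320\lambda(\kappa+x_j)\big).$$
Thus $Q(h_{<t+1})e^{-320\lambda T_t}$ is a supermartingale under $\nu_0$, for every policy.

*A finite class.* Draw $N-1$ independent sequences $\theta(1),\ldots,\theta(N-1)$. For $b>0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb E_\theta e^{-bL_\theta(h)}\le e^{-b+b^2Q(h)/2}$. Markov's inequality with $b=1/(2Q(h))$ shows that
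$$\frac1{N-1}\sum_{i}L_{\theta(i)}(h)\ge\frac12\tag{16}$$
fails with probability at most $\exp(-(N-1)/(8Q(h)))$. There are $(2A)^m$ histories of length $m$. For large $m$ and all $N\ge m^2$,
$$\frac{N-1}{32N^{1/4}}>m\ln(2A).$$
So we can fix sequences for which (16) holds on every history of length $m$ with $Q(h)\le4N^{1/4}$. Let $\mathcal M:=\{\nu_0,\nu_{\theta(1)},\ldots,\nu_{\theta(N-1)}\}$.

*Conclusion.* Let $\pi$ be any policy; it may depend on $\mathcal M$. If $\mathbb E^\pi_{\nu_0}T_m\ge\Lambda/4$, then (15) proves the claim. Otherwise, apply Markov's inequality to $T_m$ and to the supermartingale. The event
$$T_m\le\Lambda\quad\text{and}\quad Q(h_{<m+1})\le4e^{320\lambda\Lambda}\le4N^{1/4}$$
has probability at least $1/2$ under $\nu_0$. By (16), it has probability at least $1/4$ under some $\nu_{\theta(i)}$.

On this event there are at most $\Lambda/\kappa\le m/10$ nonzero actions, and hence at least $m/2$ idle steps. By (13), the regret in $\nu_{\theta(i)}$ is at least $(1-\gamma)\kappa m/8\ge(1-\gamma)\Lambda/8$. ∎

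*Proof of the lower bound in Theorem 3.* Let $n:=m/\ln N\ge1$, so that $\Lambda=\Omega\big(m\min\{\kappa,1/(n\lambda)\}\big)$. Unspecified $x_j$ are zero.

If $\gamma A<1$, take $k=6$ and $x_6=n^{-1/2}/32$. Both $\kappa$ and $1/(n\lambda)$ have order $n^{-1/2}$.

If $\gamma A>1$, take the least $k\ge6$ with $(A/\gamma)^k\ge n$, and $x_k=1/32$. Then $\kappa=\Omega(\gamma^k)$, $1/(n\lambda)\ge\gamma^k$ and $\gamma^k=\Omega(f(n))$.

If $\gamma A=1$, we spread the prize over all depths. Take
$$k=40+\lfloor\tfrac14\log_An\rfloor,\qquad x_j=\frac{A^{j-40}}{64\sqrt{nk}}\quad(6\le j\le k).$$
Then $\sum_jx_j\le2x_k\le1/32$, and $\gamma^jx_j=\lambda=\Theta((nk)^{-1/2})$ for $j\ge6$. Every word in $\mathcal D$ has at least $k/4-5\ge k/8$ nonzero letters at these positions. So both $\kappa$ and $1/(n\lambda)$ are $\Omega(\sqrt{k/n})=\Omega(f(n))$. ∎

### 3.4 Implications

Call $I_j:=\{2^j,\ldots,2^{j+1}-1\}$ the $j$th *epoch*.

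**Corollary 6 (Description-Length Bound).** For geometric discounting and any countable $\Pi$ with prior $w$, there is a policy $\pi$ such that
$$\mathbb E^\pi_\mu R_m(\rho)=O\big((1+K(\rho))\,mf(m)\big)$$
for all environments $\mu$, all $\rho\in\Pi$ and all $m$. In particular, for any countable environment class $\mathcal M$ with prior $w$, one policy satisfies
$$\mathbb E^\pi_\mu R^*_m=O\Big(\big(1+\ln\tfrac1{w(\mu)}\big)\,mf(m)\Big)\qquad\text{for all }\mu\in\mathcal M\text{ and all }m.$$

*Proof.* Restart Algorithm 1 in every epoch, with $S=I_j$ and $\eta$ given by (11) for $n=2^j$. By Theorem 4, any initial part of epoch $j$ contributes $O((1+K(\rho))2^jf(2^j))$. These terms grow geometrically. For the second claim, give $\pi^*_\nu$ the weight $w(\nu)$. ∎

For the class of computable environments with the universal prior, this bound is linear in the Kolmogorov complexity of $\mu$. Theorem 3 with $N=m^2$ shows that no general bound polynomial in $\ln(1/w(\mu))$ has a smaller exponent of $m$.

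The agent needs no planning beyond running the policies in $\Pi$. Every infinite sum in Algorithm 1 has tails controlled by those of $w$. So the agent is a computable randomized algorithm whenever $\gamma$, $w$, the rewards and the list $\Pi$ are computable. For example, $\Pi$ can contain all clocked polynomial-time policies.

**Corollary 7 (Parameterized Classes).** Let $\mathcal M=\{\nu_\vartheta:\vartheta\in[0,1]^d\}$. Suppose that, after every history and action, the percept distributions of $\nu_\vartheta$ and $\nu_{\vartheta'}$ are within total variation distance $\|\vartheta-\vartheta'\|_\infty$. For geometric discounting, $m\ge2$ and $d\ln m\le m$, some policy has $\mathbb ER^*_m=O\big(mf(m/(d\ln m))\big)$ throughout $\mathcal M$.

*Proof.* By coupling, the value of any policy is $1/(1-\gamma)$-Lipschitz in $\vartheta$ at every history. Take a grid of $m^d$ parameters with mesh $1/m$. The optimal policy of the nearest grid point loses $O(1/m)$ per step. Apply the upper bound of Theorem 3 to these $m^d$ policies. ∎

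## 4 General Discount Functions

### 4.1 Setup

When the horizon grows, the agent has fewer chances to compare policies. The following quantity counts these chances without any regularity assumption on the discount function.

The *level* of time $t$ is $\lfloor\log_2(1/\Gamma_t)\rfloor$. A *piece* is a maximal interval of constant level inside one epoch. For $\varepsilon\in(0,1]$, let $n_j(\varepsilon)$ be the least number of pieces of $I_j$ whose total size is at least $\varepsilon2^j$. Consider the conditions
$$\sum_j2^{-n_j(\varepsilon)}<\infty\quad\text{for all }\varepsilon\in(0,1],\tag{AS}$$
$$H_t(\varepsilon)\in o(t)\quad\text{for all }\varepsilon\in(0,1].\tag{M}$$

**Theorem 8 (Classification of Discount Functions).** For every discount function the following are equivalent.

(a) Condition (AS) holds.

(b) For every countable $\Pi$ there is a policy such that $\max\{R_m(\rho),0\}/m\to0$ almost surely, in every environment and for every $\rho\in\Pi$.

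(c) There is a policy such that $R^*_m/m\to0$ almost surely in every environment in which one of the two constant policies "always $0$" and "always $1$" is optimal.

The equivalence also holds with (M) in place of (AS) and convergence in mean in place of almost sure convergence.

Statement (b) gives weak asymptotic optimality in the uncountable class of all environments that have an optimal policy in $\Pi$. In particular, (b) implies (c). The other two implications use the following lemma.

**Lemma 9 (Pieces).**

(i) Condition (M) holds if and only if $n_j(\varepsilon)\to\infty$ for every $\varepsilon$. In particular, (AS) implies (M).

(ii) Suppose (AS) fails. Then there are $\varepsilon'>0$, an infinite set $\mathcal J$, and for each $j\in\mathcal J$ a choice of $k_j\ge1$ pieces of $I_j$ of total size at least $\varepsilon'2^j$, with two properties: $\sum_{j\in\mathcal J}5^{-k_j}=\infty$, and the levels of any two chosen pieces differ by at least two. If (M) fails, we can take all $k_j=1$.

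*Proof.* See Appendix B. ∎

### 4.2 Sufficiency

*Proof that (a) implies (b).* Assume (M). Choose $j_1<j_2<\cdots$ such that $n_j(1/i)\ge i$ for $j\ge j_i$. Under (AS), also require $\sum_{j\ge j_i}2^{-n_j(1/i)}\le2^{-i}$. Put $\varepsilon_j:=1/i$ for $j_i\le j<j_{i+1}$, and $n_j:=n_j(\varepsilon_j)$. Then $\varepsilon_j\to0$ and $n_j\to\infty$. Under (AS), we also have $\sum_j2^{-n_j}<\infty$.

Let $j$ be large. Form $S$ by deleting the $n_j-1$ largest pieces from $I_j$. This deletes fewer than $\varepsilon_j2^j$ steps, and each remaining piece has size at most $2\varepsilon_j2^j/n_j$. If $s\le t$ and their levels differ by $l$, then $\Gamma_t/\Gamma_s\le\min\{1,2^{1-l}\}$. These bounds sum to $3$ over $l\ge0$, so we may take
$$B:=\frac{6\varepsilon_j2^j}{n_j},\qquad\eta:=\frac{n_j}{\sqrt{\varepsilon_j}\,2^j},\qquad\text{which gives }\eta B=6\sqrt{\varepsilon_j}\le\tfrac12.$$
Run Algorithm 1 with the uniform prior on the first $N_j:=\min\{\lfloor\varepsilon_j^{-1/4}\rfloor,2^{n_j}\}$ policies of $\Pi$, listed with repetition if $\Pi$ is finite. Play $0$ outside these runs.

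Fix $\mu$ and $\rho$. Let $D_j\in[0,2^j]$ be the largest regret against $\rho$ over an initial part of $I_j$. Since $N_j\to\infty$, Theorem 4 applies for large $j$. With $\delta=2^{-n_j}$ it gives
$$D_j\le\varepsilon_j2^j+\frac{4n_j}\eta+6\eta BN_j2^j\le41\,\varepsilon_j^{1/4}\,2^j$$
with probability at least $1-3\cdot2^{-n_j}$.

Thus $D_j/2^j\to0$ in mean. Under (AS), the Borel–Cantelli lemma gives almost sure convergence. Both conclusions follow from $R_m(\rho)\le\sum_{j:\,2^j\le m}D_j$. ∎

### 4.3 Necessity

*Proof that (c) implies (a).* Suppose (AS) fails and choose pieces as in Lemma 9(ii). Below, $j$ ranges over $\mathcal J$. Fix any policy $\pi$.

*The environments.* Call the last step of each chosen piece a *decision time*. For $b\in\{0,1\}$ and $J\subseteq\mathcal J$, the environment $\mu_{b,J}$ pays $0$ until the first decision time. At each decision time $\tau$ it draws a bit and pays it as the reward from $\tau$ until just before the next decision time $\tau'$. The bit has mean $1/4$ if $a_\tau\ne b$ and the index of the current epoch is in $J$. Otherwise it has mean $1/2$. Always playing $b$ is optimal.

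Let $t$ lie in a chosen piece with decision time $\tau=\tau(t)$. By the conditions on levels, $\Gamma_\tau\ge\Gamma_t/2$ and $\Gamma_{\tau'}\le\Gamma_\tau/2$. So the bit drawn at $\tau$ has weight at least $1/4$ in the value at time $t$. Define
$$G_{j,b}:=\sum_t\Pr(a_{\tau(t)}\ne b\mid h_{<t}),$$
where $t$ ranges over the chosen pieces of $I_j$. No bit is drawn in $[t,\tau(t))$, so $G_{j,b}$ is the same function of the history in all these environments. We have
$$G_{j,0}+G_{j,1}\ge\varepsilon'2^j,\qquad\text{and}\qquad R^*_{2^{j+1}}\ge G_{j,b}/16\ \text{ in }\mu_{b,J}\text{ for }j\in J.\tag{17}$$

*The optimal action cannot be identified.* Put
$$\sigma_j:=1+\sum_{i\in\mathcal J,\ i\le j}5^{-k_i},\qquad\omega_j:=\frac{(2/5)^{k_j}}{2\sigma_j}.$$
The Abel–Dini theorem and a telescoping sum give, respectively,
$$\sum_j\omega_j2^{-k_j}=\sum_j\frac{5^{-k_j}}{2\sigma_j}=\infty,\qquad\sum_j\omega_j^2(5/4)^{k_j}=\sum_j\frac{5^{-k_j}}{4\sigma_j^2}\le\frac14.\tag{18}$$
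Include each $j$ in $J$ independently with probability $\omega_j$. Let $P_b$ be the resulting law of the history, and let $P_\emptyset$ be its law when $J=\emptyset$.

For fixed $b$, let $L_j$ be the likelihood ratio of $j\in J$ to $j\notin J$. It is a product of $k_j$ factors from $\{1/2,1,3/2\}$. Under $P_\emptyset$, given the earlier epochs, it has mean one and second moment at most $(5/4)^{k_j}$.

The density of $P_b$ relative to $P_\emptyset$ on the first epochs is the corresponding partial product of the factors $1-\omega_j+\omega_jL_j$. By (18), this martingale has second moment at most $e^{1/4}$. Each $P_b$ is therefore within total variation distance $\frac12\sqrt{e^{1/4}-1}<0.3$ of $P_\emptyset$. Consequently
$$P_0(E_0)+P_1(E_1)\ge0.4\quad\text{whenever }E_0\cup E_1\text{ contains all histories}.\tag{19}$$

*Almost sure convergence fails.* Let $\mathcal J_b:=\{j:G_{j,b}\ge\varepsilon'2^{j-1}\}$, and let $E_b$ be the event that $\sum_{j\in\mathcal J_b}\omega_j2^{-k_j}=\infty$. By (17) and (18), every history lies in $E_0\cup E_1$. By (19), we can fix $b$ with $P_b(E_b)>0$.

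The likelihood factorizes over epochs. Given the infinite history, the events $j\in J$ are therefore independent, with probabilities
$$\frac{\omega_jL_j}{1-\omega_j+\omega_jL_j}\ge\omega_j2^{-k_j}.$$
By the second Borel–Cantelli lemma, $J\cap\mathcal J_b$ is almost surely infinite on $E_b$. By Fubini's theorem, there is a fixed $J$ for which $J\cap\mathcal J_b$ is infinite with positive probability in $\mu_{b,J}$. On that event, (17) gives $\limsup_mR^*_m/m\ge\varepsilon'/64$.

*Convergence in mean fails if (M) fails.* Now each chosen epoch has a single decision time $\tau_j$. Let $g_j$ be the probability of $a_{\tau_j}\ne b$ in $\mu_{b,J}$. It depends on $J$ only through the indices below $j$.

Suppose that $\mathbb ER^*_m/m\to0$ in every $\mu_{b,J}$. By (17), for each $\delta>0$ only finitely many $j\in J$ have $g_j>\delta$. The conditional Borel–Cantelli lemma then gives $\sum_j\omega_j\mathbf 1\{g_j>\delta\}<\infty$ for almost every $J$.

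Since $\sum_j\omega_j=\infty$, the $\omega$-weighted averages of $g_j$ tend to zero for almost every $J$. By bounded convergence, so do those of $P_b(a_{\tau_j}\ne b)$, for both values of $b$. This contradicts (19). ∎

### 4.4 Implications

**Corollary 10 (The Threshold $t/\ln\ln t$).** The almost sure statements of Theorem 8 hold if $H_t(1/2)\in o(t/\ln\ln t)$. They fail if $H_t(1/2)\ge ct/\ln\ln t$ for some $c>0$ and all large $t$.

*Proof.* A piece starting at $t$ has size at most $H_t(1/2)$. In the first case, therefore, $n_j(\varepsilon)/\ln j\to\infty$, and (AS) holds.

An interval $[t,t+H_t(1/2))$ meets at most two levels. In the second case, covering the beginning of $I_j$ by such intervals gives $n_j(\varepsilon)\le C\varepsilon\ln j+2$ for large $j$, with $C$ independent of $\varepsilon$. The series in (AS) then diverges for small $\varepsilon$. ∎

## 5 Discussion

Theorem 3 gives the worst-case cost of description length in general reinforcement learning. For large classes and $\gamma A\ne1$, an average value gap of $\varepsilon$ takes on the order of
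$$\varepsilon^{-\max\{2,\ 1+\ln A/\ln(1/\gamma)\}}\,\ln N$$
time steps. The horizon therefore enters the exponent. This is unavoidable even for an agent that has exact models, one of which is true.

In both main theorems, a true hypothesis does not help in the worst case. An agent that runs candidate policies and records rewards achieves the same rate in every environment, and it converges for the same discount functions.

Value regret shares a limitation with asymptotic optimality. Each comparison starts from the history the agent has actually reached, so entering a trap is charged only within the discount horizon. A comparison with a policy followed from the first step still needs an assumption such as the recoverability of [LLOH16].

Some questions remain. We have not optimized the dependence of the constants on $\gamma$ and $A$. Our lower bound does not cover $N<m^2$, where the bound $O(\sqrt{mN\ln N})$ from Theorem 4 can be the better one. Corollary 6 is linear in $K(\rho)$, and we do not know the best dependence that one agent can achieve for all description lengths at once. Finally, the necessity part of Theorem 8 uses an uncountable environment class and makes no claim about countable ones.

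## A List of Notation

| Symbol | Meaning |
|---|---|
| $A$, $N$, $m$ | numbers of actions, candidates and time steps |
| $\mu,\nu$; $\mathcal M$ | environments; a class of environments |
| $\pi$; $\rho$; $\Pi$ | the agent; a comparison policy; a class of policies |
| $w$, $K(\rho)$ | prior, and description length $\ln(1/w(\rho))$ |
| $\Gamma_t$, $H_t(\varepsilon)$, $B_t$ | remaining discount mass, effective horizon, backward horizon |
| $R_m(\rho)$, $R^*_m$ | value regret against $\rho$ and against an optimal policy |
| $f$ | the minimax rate function |
| $p_t$, $c_t$, $\eta$ | resampling probability, loss weight, learning rate |
| $z_t$, $y_t$, $\hat y_t$ | importance weight, weighted loss, estimated loss |
| $I_j$, $n_j(\varepsilon)$ | $j$th epoch, and number of pieces needed to cover an $\varepsilon$-fraction of it |

## B Omitted Proofs

*Proof of Lemma 2.* Let $\phi(x):=\ln(1+\zeta x)$ in case (i) and $\phi(x):=\ln(1-\zeta x)$ in case (ii). By (1),
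$$M_m:=\prod_{t=t_0}^m\exp\big(\phi(Y_t+\Phi_{t+1})-\phi(X_t+\Phi_t)\big)$$
is a nonnegative supermartingale that starts at one. In case (ii) we use equality in (1), which also gives $X_t+\Phi_t\le B$. By Ville's inequality, with probability at least $1-\delta$ we have $\ln M_m\le\ln(1/\delta)$ for all $m$. Since $\Phi_{t_0}=0$,
$$\ln M_m=\sum\big[\phi(Y_t+\Phi_{t+1})-\phi(\Phi_{t+1})\big]-\sum\big[\phi(X_t+\Phi_t)-\phi(\Phi_t)\big]+\phi(\Phi_{m+1}).$$

In case (i), $\phi'(x)=\zeta/(1+\zeta x)$. The first bracket is at least $\zeta Y_t/(1+\zeta(Y_t+\Phi_{t+1}))$, the second is at most $\zeta X_t$, and the last term is nonnegative.

In case (ii), $-\zeta/(1-\zeta B)\le\phi'\le-\zeta$ on $[0,B]$. Hence
$$\ln M_m\ge\zeta\sum X_t-\frac\zeta{1-\zeta B}\Big(\sum Y_t+B\Big).$$
Rearranging proves both claims. ∎

*Proof of Lemma 9.* (i) Let $b_j$ be the size of the largest piece of $I_j$. We have $n_j(\varepsilon)\ge\varepsilon2^j/b_j$, and $n_j(\varepsilon)=1$ if $b_j\ge\varepsilon2^j$. So $n_j(\varepsilon)\to\infty$ for every $\varepsilon$ if and only if $b_j\in o(2^j)$.

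A piece starting at $t$ has size at most $H_t(1/2)$, so (M) implies $b_j\in o(2^j)$. Conversely, suppose $b_j\in o(2^j)$ and fix $\delta\in(0,1)$. The number of levels met by $[t,t+\delta t]$ tends to infinity. Thus $\Gamma_{t+\lfloor\delta t\rfloor}/\Gamma_t\to0$, which gives (M).

(ii) If (M) fails, then for some $\varepsilon'>0$ infinitely many epochs have a piece of size at least $\varepsilon'2^j$. Levels tend to infinity, so a sufficiently sparse sequence of these pieces has the required properties.

Now suppose that (M) holds, and fix $\varepsilon$ for which the series in (AS) diverges. Let $\mathcal J$ consist of all sufficiently large indices of one parity, chosen so that the series still diverges on $\mathcal J$.

For $j\in\mathcal J$, the $\lceil n_j(\varepsilon)/3\rceil$ largest pieces of $I_j$ have total size at least $\varepsilon2^j/3$. Among them keep those of even level or those of odd level, whichever have larger total size. This gives $\varepsilon'=\varepsilon/6$ and $5^{-k_j}\ge2^{-n_j(\varepsilon)}/5$.

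Chosen levels within an epoch differ by at least two. Any two chosen epochs are separated by an epoch that, by (i), has at least three pieces. So their levels also differ by at least two. ∎
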